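# Generic global convergence of the fixed-penalty Riemannian ADMM for nonsmooth manifold optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

On manifolds, the Alternating Direction Method of Multipliers (ADMM) is usually run with a fixed penalty. With a nonsmooth term it can fail for every large penalty, and the known guarantees require smoothness or a regularity condition linking that term to the manifold. We prove that failure is exceptional. Consider any semialgebraic problem with a compact manifold, a nonlinear coupling and a weakly convex Lipschitz term. We show that: (i) for almost every linear term in the objective, the single-loop Riemannian ADMM, with or without inertia, converges from every initial point for every sufficiently large fixed penalty, with no constraint qualification; (ii) all but $O(\log(1/\epsilon))$ iterates are $\epsilon$-stationary when the nonsmooth term is strongly semismooth, as the usual regularizers are; and (iii) in general all but $O(\epsilon^{\theta-1})$ are, where $\theta>0$ is the order of semismoothness, and this exponent is sharp. The results apply to Sparse Principal Component Analysis (SPCA) on the Stiefel manifold, for every data matrix and almost all entrywise $\ell_1$ weights.

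*Key words:* Riemannian manifold; ADMM; Nonsmooth optimization; Fixed penalty; Linear convergence; Stratification.

## 1 Introduction

Many models in data analysis combine a manifold constraint with a nonsmooth term. Examples are SPCA [2] and dual principal component pursuit [3]. They have the form

$$\min\ F(x):=\mathcal A(x)+\mathcal B(\mathcal C(x))\quad\text{s.t. } x\in\mathbb M, \tag{1}$$

where $\mathbb M\subset\mathbb R^n$ is a compact submanifold, $\mathcal A$ and $\mathcal C$ are smooth, and $\mathcal B$ is nonsmooth. An auxiliary variable separates the two difficulties:

$$\min\ \mathcal A(x)+\mathcal B(y)\quad\text{s.t. } \mathcal C(x)=y,\ x\in\mathbb M. \tag{2}$$

ADMM for (2) alternates a step on $\mathbb M$, a proximal step for $\mathcal B$ and a multiplier update.

Lai and Osher [4] and Kovnatsky et al. [5] introduced such methods with a fixed penalty and without a convergence proof. Li et al. [6] obtained the complexity $O(\epsilon^{-4})$, and Yuan [7] and Deng et al. [8] obtained $O(\epsilon^{-3})$. In all three results the penalty is unbounded as $\epsilon\to0$.

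Wang, Shao, Xi and Liu [1] proposed the inertial Riemannian gradient ADMM (iRG-ADMM), which has a fixed penalty and allows nonlinear $\mathcal C$. They state an $O(\epsilon^{-2})$ bound under the implicit Lipschitz subgradient property of [9]. For convex $\mathcal B$, that property says

$$\|\lambda-\lambda'\|\le L\|y-y'\|\qquad\text{for all }\lambda\in\partial\mathcal B(y),\ \lambda'\in\partial\mathcal B(y').$$

Taking $y=y'$ shows that $\mathcal B$ is differentiable. The property therefore excludes the $\ell_1$ norm, on which the method is tested.

Two recent papers treat nonsmooth terms with a fixed penalty. Si et al. [10] prove an $O(\epsilon^{-2})$ bound for $\mathcal C(x)=x$ under a normal compatibility condition. It forces all subgradients at a point to have the same normal component, which is false for the entrywise $\ell_1$ norm on the Stiefel manifold $\mathrm{St}(n,p)$ with $p\ge2$.

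The closest work is that of Lin et al. [11]. For linear $\mathcal C$, they prove an $O(\epsilon^{-2})$ bound and Kurdyka–Łojasiewicz rates, assuming an error bound called graph subtransversality. They also construct a smooth term for which ADMM with the $\ell_1$ norm on $\mathrm{St}(8,4)$ fails for every large penalty. Local results for convex constraint sets are given in [12].

So some instances are bad, and one would like to know whether they are rare. Perturbing the objective does not remove the degeneracy of the constraints. In SPCA, for example, multipliers are nonunique on an open set of data. Our contributions are as follows.

- We prove that for almost every linear perturbation of $\mathcal A$, the whole sequence converges from every initial point for all large fixed penalties (Theorem 9). The data $\mathbb M$, $\mathcal B$ and $\mathcal C$ are not perturbed. Graph subtransversality may fail for every perturbation.
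- We bound the number of iterates that are not $\epsilon$-stationary, uniformly in the initial point. The bound is always $o(\epsilon^{-1})$. It is $O(\log(1/\epsilon))$ for the $\ell_1$, group and nuclear norms and for the SCAD and MCP penalties.
- We replace the implicit Lipschitz subgradient property by its part tangent to a stratum of the objective. This part holds automatically, and it suffices to build a Lyapunov function.
- We apply the theorem to SPCA with the entrywise $\ell_1$ penalty and to hard conic constraints.

Several ingredients come from earlier work. Generic sharpness along a stratum is due to Drusvyatskiy et al. [13]. Verdier's condition was brought to subgradient methods by Davis et al. [14] and Bianchi et al. [15]. Lemma 6(i) is a perturbed form of the monotonicity of ADMM residuals [16]. Adding residuals to a potential and summing by parts are used in [11]. Our Lyapunov function resembles the potential of Zhang and Luo [17] in combining a primal value with a dual gap.

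Section 2 collects notation and known facts. Section 3 states the algorithm and proves the main theorem. Section 4 gives applications and sharpness examples, and Section 5 concludes.

## 2 Notations and Preliminaries

### 2.1 Notations

Norms are Euclidean, and $\mathbf{Proj}_x$ is the orthogonal projector onto the tangent space $\mathcal T_x\mathbb M$. We write

$$J(x)=\nabla\mathcal C(x)\mathbf{Proj}_x,\qquad G(x,\lambda)=\mathbf{Proj}_x\nabla\mathcal A(x)+J(x)^\top\lambda,$$

and $\partial F(x)=\{G(x,\lambda):\lambda\in\partial\mathcal B(\mathcal C(x))\}$. A point $x\in\mathbb M$ is *stationary* if $0\in\partial F(x)$.

**Definition 1** A triple $(x,y,\lambda)$ with $x\in\mathbb M$ is $\epsilon$-stationary if

$$\|G(x,\lambda)\|^2+\mathrm{dist}(\lambda,\partial\mathcal B(y))^2+\|\mathcal C(x)-y\|^2\le\epsilon^2 .$$

### 2.2 Subgradients and semismoothness

Let $\mathcal B$ be Lipschitz and $\kappa$-weakly convex, meaning that $\mathcal B+\frac\kappa2\|\cdot\|^2$ is convex. Put

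$$E(y';y,\lambda)=\mathcal B(y')-\mathcal B(y)-\langle\lambda,y'-y\rangle .$$

For $\lambda\in\partial\mathcal B(y)$ and $\lambda'\in\partial\mathcal B(y')$, the subgradient inequalities give

$$-\tfrac\kappa2\|y'-y\|^2\le E(y';y,\lambda)\le\langle\lambda'-\lambda,y'-y\rangle+\tfrac\kappa2\|y'-y\|^2. \tag{3}$$

**Definition 2** The function $\mathcal B$ is semismooth of order $\theta\in(0,1]$ if, for each $\bar y$, we have $E(\bar y;y,\lambda)=O(\|y-\bar y\|^{1+\theta})$ as $y\to\bar y$ with $\lambda\in\partial\mathcal B(y)$. For $\theta=1$ it is called strongly semismooth.

Every semialgebraic $\mathcal B$ of this kind has some rational order $\theta>0$. Indeed, the supremum of $|E|$ over $\|y-\bar y\|=t$ is $o(t)$ by [18]. These functions of $t$ form a semialgebraic family, so their leading Puiseux exponents have denominators bounded independently of $\bar y$.

Piecewise linear-quadratic functions, the Euclidean norm, eigenvalues of symmetric matrices and singular values are strongly semismooth. So are their sums and compositions [19,20]. This covers all the regularizers named above.

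### 2.3 Submanifolds and stratifications

If $\mathbb M$ is compact and $\mathbb M,\mathcal A,\mathcal C$ are $C^2$, then $J$ and $G(\cdot,\lambda)$ are Lipschitz on $\mathbb M$. Moreover, for $x,x'\in\mathbb M$,

$$\mathcal A(x')-\mathcal A(x)+\langle\lambda,\mathcal C(x')-\mathcal C(x)\rangle=\langle G(x,\lambda),x'-x\rangle+O(\|x'-x\|^2). \tag{4}$$

Both statements are uniform for bounded $\lambda$.

For a $C^3$ submanifold $S$, let $P_{\bar x}$ be the projector onto $\mathcal T_{\bar x}S$, and let $\mathbf{grad}_S$ denote the gradient along $S$. Near a point of $S$, the nearest-point map $\pi$ onto $S$ is $C^2$, and $\nabla\pi(\bar x)=P_{\bar x}$ for $\bar x\in S$.

We use standard facts on dimension and piecewise continuity in semialgebraic geometry [21], together with Verdier's theorem.

**Lemma 1** [22,23] *Given finitely many semialgebraic subsets of $\mathbb R^N$, there is a finite partition of $\mathbb R^N$ into semialgebraic $C^3$ submanifolds, called strata, such that each given set is a union of strata and the following holds. If a stratum $Z$ meets the closure of another stratum $Z'$, then each point of $Z$ has a neighborhood and a constant $K$ with*

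$$\mathrm{dist}(v,\mathcal T_{z'}Z')\le K\|z-z'\|\,\|v\|$$

*for all $z\in Z$ and $z'\in Z'$ in that neighborhood and all $v\in\mathcal T_zZ$.*

## 3 The fixed-penalty Riemannian ADMM

We work under the following assumptions.

**Assumption 1**

(i) $\mathbb M$ is a compact semialgebraic $C^2$ submanifold, with a retraction satisfying $\mathbf{Re}_x(u)=x+u+O(\|u\|^2)$ uniformly in $x$.

(ii) $\mathcal A:\mathbb R^n\to\mathbb R$ and $\mathcal C:\mathbb R^n\to\mathbb R^q$ are semialgebraic and $C^2$. The number $B_C>0$ bounds $\|\nabla\mathcal C\|$ on $\mathbb M$.

(iii) $\mathcal B:\mathbb R^q\to\mathbb R$ is semialgebraic, $L_{\mathcal B}$-Lipschitz and $\kappa$-weakly convex. We fix a rational order of semismoothness $\theta$.

To define genericity, fix a semialgebraic $C^2$ map $\Phi:\mathbb R^n\to\mathbb R^d$ whose derivative is injective on each $\mathcal T_x\mathbb M$. The basic case is $\Phi(x)=x$. *The problem with parameter $w\in\mathbb R^d$* is (1) with $\mathcal A$ replaced by $\mathcal A+\langle w,\Phi\rangle$. Its objective is denoted by $F_w$.

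### 3.1 Description of the algorithm

**Algorithm 1**

Choose $x^0\in\mathbb M$, $y^0,\lambda^0\in\mathbb R^q$, $\beta\in(0,B_C^{-2}]$ and $\rho>\kappa$. Set $\alpha=\beta/\rho$. For $k=0,1,\dots$:

[Step 1] Compute $g^k=G\big(x^k,\lambda^k+\rho(\mathcal C(x^k)-y^k)\big)$.

[Step 2] Choose $d^k\in\mathcal T_{x^k}\mathbb M$ with $\|d^k-g^k\|\le\alpha\|g^k\|$, and set $x^{k+1}=\mathbf{Re}_{x^k}(-\alpha d^k)$.

[Step 3] Set $y^{k+1}=\arg\min_y\{\mathcal B(y)-\langle\lambda^k,y\rangle+\frac\rho2\|\mathcal C(x^{k+1})-y\|^2\}$.

[Step 4] Set $\lambda^{k+1}=\lambda^k+\rho(\mathcal C(x^{k+1})-y^{k+1})$.

Steps 3 and 4 give $\lambda^k\in\partial\mathcal B(y^k)$, and so $\|\lambda^k\|\le L_{\mathcal B}$, for $k\ge1$. Hence for $k\ge2$ the vectors $\rho(\mathcal C(x^k)-y^k)$ and $g^k$ are bounded independently of $\rho$ and the initial point. It follows that

$$x^{k+1}-x^k=-\alpha g^k+O(\alpha^2\|g^k\|). \tag{5}$$

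**Remark 2** (i) The choice $d^k=g^k$ is the plain Riemannian gradient ADMM. The inertial direction of [1] is clipped so that it satisfies Step 2. Thus Algorithm 1 contains iRG-ADMM without the proximal term in its $y$-step, up to the sign convention for $y$.

(ii) The analysis uses Step 2 only through (5). It therefore also covers the exact manifold ADMM [5] for $\mathcal C(x)=x$, with $\beta=1$. There $x^{k+1}$ minimizes the augmented Lagrangian over $\mathbb M$. Comparison with $x^k$ and (4) give $\|x^{k+1}-x^k\|\le4\|g^k\|/\rho$ for large $\rho$. The optimality condition then reads $g^k+\rho(x^{k+1}-x^k)=O(\|x^{k+1}-x^k\|)$, which is (5).

### 3.2 Generic stationary points

**Definition 3** Problem (1) is *regular* if it has finitely many stationary points, and each such point $x^*$ lies on a $C^3$ submanifold $S\subset\mathbb M$ with the following properties. The function $\mathcal B\circ\mathcal C$ is $C^2$ on $S$. There are $K,\sigma>0$ such that, for $\bar x\in S$ and $x\in\mathbb M$ near $x^*$, $y$ near $\mathcal C(x^*)$ and $\lambda\in\partial\mathcal B(y)$:

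- (R1) $\|P_{\bar x}\nabla\mathcal C(\bar x)^\top\lambda-\mathbf{grad}_S(\mathcal B\circ\mathcal C)(\bar x)\|\le K\|y-\mathcal C(\bar x)\|$;
- (R2) $|E(\mathcal C(\bar x);y,\lambda)|\le K\|y-\mathcal C(\bar x)\|^{1+\theta}$;
- (R3) $F(x)\ge F(\pi(x))+\sigma\|x-\pi(x)\|$;
- (R4) $x^*$ is a critical point of $F|_S$ with nonsingular Hessian.

Condition (R1) is the tangential form of the implicit Lipschitz subgradient property. Saddle points and nonunique multipliers are allowed. We first show that (R1) and (R2) need no perturbation.

**Lemma 3** *There is a finite partition of $\mathbb M$ into semialgebraic $C^3$ submanifolds $S$, independent of $\mathcal A$, such that $\mathcal B\circ\mathcal C$ is $C^3$ on each $S$ and (R1), (R2) hold near every point of $S$.*

**PROOF.** Let $m(\bar y)$ be the supremum of $|E(\bar y;y,\lambda)|/\|y-\bar y\|^{1+\theta}$ over $y\ne\bar y$ and $\lambda\in\partial\mathcal B(y)$. This function is finite and semialgebraic. Partition $\mathbb M$ into finitely many semialgebraic sets $\mathbb M_j$ on which $m\circ\mathcal C$ is continuous. Then (R2) holds on every refinement of this partition.

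Put $\varphi(x,e)=\mathcal B(\mathcal C(x)+e)$ on $\mathbb R^n\times\mathbb R^q$. Apply Lemma 1 to the graph of $\varphi$ and to its parts over the sets $\mathbb M_j\times\{0\}$. Since $\varphi$ is locally Lipschitz, each stratum in the graph is the graph of a $C^3$ function over a $C^3$ submanifold. The strata over $\mathbb M\times\{0\}$ define the sets $S$. The strata of dimension $n+q$ in the graph lie over an open set $\Omega$ of full measure.

For $(x',e')\in\Omega$, the vector $(\nabla\varphi(x',e'),-1)$ is locally bounded and normal to its stratum. For $\bar x\in S$ and $u\in\mathcal T_{\bar x}S$, the vector $(u,0,\langle\mathbf{grad}_S(\mathcal B\circ\mathcal C)(\bar x),u\rangle)$ is tangent to the stratum over $S$. Pairing these vectors and using Lemma 1 gives, near any point of $S\times\{0\}$,

$$\|P_{\bar x}\nabla_x\varphi(x',e')-\mathbf{grad}_S(\mathcal B\circ\mathcal C)(\bar x)\|\le K(\|x'-\bar x\|+\|e'\|).$$

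If $\lambda\in\partial\mathcal B(y)$, then $(\nabla\mathcal C(\bar x)^\top\lambda,\lambda)$ is a Fréchet, hence Clarke, subgradient of $\varphi$ at $(\bar x,y-\mathcal C(\bar x))$. It is therefore a convex combination of limits of gradients taken in $\Omega$ [24, Theorem 2.5.1]. This proves (R1). ■

For $x\in S$, let $N_x=\mathcal T_x\mathbb M\cap(\mathcal T_xS)^\perp$. Taking $y=\mathcal C(x)$ in (R1) gives

$$\partial F(x)\subset\mathbf{grad}_SF(x)+N_x. \tag{6}$$

**Lemma 4** *If (R1) holds near $x^*$ and $\partial F(x^*)$ contains a ball of $N_{x^*}$ centered at $0$, then (R3) holds.*

**PROOF.** Let the ball have radius $2\sigma$. Put $\bar x=\pi(x)$, $u=x-\bar x$, $e=\mathcal C(x)-\mathcal C(\bar x)$ and $y^*=\mathcal C(x^*)$. Join $x^*$ to $\bar x$ by a smooth path $\gamma$ in $S$ of length $O(\|\bar x-x^*\|)$.

The function $t\mapsto\mathcal B(\mathcal C(\gamma(t))+e)$ is Lipschitz. By (3), wherever its derivative exists it equals $\langle\lambda,\nabla\mathcal C(\gamma)\dot\gamma\rangle$ for every $\lambda\in\partial\mathcal B(\mathcal C(\gamma)+e)$. Integrating (R1) along $\gamma$ gives

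$$\mathcal B(\mathcal C(\bar x)+e)-\mathcal B(\mathcal C(\bar x))\ge\mathcal B(y^*+e)-\mathcal B(y^*)-O(\|\bar x-x^*\|\,\|e\|).$$

Applying (3) at $y^*$, we obtain, as $x\to x^*$,

$$F(x)-F(\bar x)\ge\max_{v\in\partial F(x^*)}\langle v,u\rangle-o(\|u\|).$$

The vector $u$ is a secant of $\mathbb M$ and is orthogonal to $\mathcal T_{\bar x}S$. So every limit of $u/\|u\|$ lies in $N_{x^*}$, and the right side is at least $(2\sigma-o(1))\|u\|$. ■

**Lemma 5** *For almost every $w\in\mathbb R^d$, the problem with parameter $w$ is regular.*

**PROOF.** Fix a set $S$ from Lemma 3. The map $T_x=\mathbf{Proj}_x\nabla\Phi(x)^\top$ sends $\mathbb R^d$ onto $\mathcal T_x\mathbb M$, and $\partial F_w(x)=\partial F_0(x)+T_xw$.

By surjectivity, the pairs $(x,w)$ with $\mathbf{grad}_SF_w(x)=0$ form a $C^1$ manifold of dimension $d$. Apply Sard's theorem to its projection onto $w$. For almost every $w$, all critical points of $F_w|_S$ are then nondegenerate. They form a discrete semialgebraic set, which is finite. By (6), they include all stationary points in $S$. This gives finiteness and (R4).

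For $x\in S$, the boundary of the convex set $\partial F_0(x)$ in the affine space (6) has dimension less than $\dim N_x=\dim\mathbb M-\dim S$. The parameters for which $-T_xw$ lies on this boundary form a set of dimension less than $d-\dim S$. The union of these sets over $x\in S$ is semialgebraic, of dimension less than $d$. For $w$ outside it, Lemma 4 gives (R3) at every stationary point in $S$. ■

### 3.3 Convergence analysis

From now on the problem and $\beta$ are fixed, and $\rho$ is sufficiently large. Constants, including those in $O(\cdot)$, do not depend on $\rho$, $k$, $\epsilon$ or the initial point. We discard the first two iterates and renumber. Define

$$a^k=G(x^k,\lambda^k),\qquad b^k=\rho(\mathcal C(x^k)-y^k),\qquad J_k=J(x^k).$$

Then $\lambda^k\in\partial\mathcal B(y^k)$, $b^{k+1}=\lambda^{k+1}-\lambda^k$ and $g^k=a^k+J_k^\top b^k$. We also set

$$r_k^2=\beta\|a^k\|^2+\|b^k\|^2,\qquad Q_k=r_k^2-\tfrac\beta2\|J_k^\top b^k\|^2,$$

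$$\delta_k=\|J_k^\top b^k\|+\|b^{k+1}-b^k\|,\qquad \mathcal L_k=\mathcal A(x^k)+\mathcal B(y^k)+\langle\lambda^k,\mathcal C(x^k)-y^k\rangle .$$

All these quantities are bounded, and the $k$-th iterate is $O(r_k)$-stationary. Furthermore,

$$r_k^2/2\le Q_k\le r_k^2,\qquad|\mathcal L_k-F(x^k)|\le2L_{\mathcal B}\|b^k\|/\rho. \tag{7}$$

In the proofs we drop the index $k$, mark the next iterate by $+$, and write $\Delta$ for increments.

**Lemma 6** *There are $c,K>0$ such that*

(i) $Q_{k+1}\le Q_k-c\,\delta_k^2+Kr_k^2/\rho$;

(ii) $\rho(\mathcal L_{k+1}-\mathcal L_k)=\|b^k\|^2-\beta\|a^k\|^2+O(\delta_kr_k+r_k^2/\rho)$.

**PROOF.** From (5) and $y=\mathcal C(x)-b/\rho$ we get

$$\begin{aligned}\rho\Delta x&=-\beta g+O(r/\rho),\\ \Delta a&=J^\top b^++O(r/\rho),\\ \rho\Delta y&=-\beta Jg-\Delta b+O(r/\rho).\end{aligned} \tag{8}$$

By (3), $\langle b^+,\Delta y\rangle\ge-\kappa\|\Delta y\|^2$. Hence

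$$\langle b^+,\beta Jg+\Delta b\rangle\le O\big((r+\|b^+\|)^2/\rho\big). \tag{9}$$

The left side is $\|b^+\|^2+O(r\|b^+\|)$, so $\|b^+\|=O(r)$. Now substitute $g=a+J^\top b$ into (9) and use

$$\begin{aligned}2\langle J^\top b^+,a\rangle&=\|a^+\|^2-\|a\|^2-\|J^\top b^+\|^2+O(r^2/\rho),\\ 2\langle J^\top b^+,J^\top b\rangle&=\|J^\top b^+\|^2+\|J^\top b\|^2-\|J^\top\Delta b\|^2,\\ 2\langle b^+,\Delta b\rangle&=\|b^+\|^2-\|b\|^2+\|\Delta b\|^2.\end{aligned}$$

Since $J^+=J+O(1/\rho)$, this yields

$$\Delta Q\le-\tfrac\beta2\big(\|J^\top b\|^2+\|J^\top b^+\|^2\big)-\big(\|\Delta b\|^2-\beta\|J^\top\Delta b\|^2\big)+O(r^2/\rho).$$

The second bracket is nonnegative because $\beta B_C^2\le1$. Keep one eighth of it, and use $\|J^\top\Delta b\|^2\le2\|J^\top b\|^2+2\|J^\top b^+\|^2$. We obtain

$$\Delta Q\le-\tfrac\beta4\|J^\top b\|^2-\tfrac18\|\Delta b\|^2+O(r^2/\rho),$$

which proves (i).

For (ii), equation (4) gives

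$$\rho\Delta\mathcal L=\langle a,\rho\Delta x\rangle+\|b^+\|^2+\rho E(y^+;y,\lambda)+O(r^2/\rho).$$

The vectors $g-a$, $\Delta b$ and $J^\top b^+$ are $O(\delta)$. So, up to $O(\delta r+r^2/\rho)$, the first term is $-\beta\|a\|^2$ and the second is $\|b\|^2$. By (8),

$$\rho\langle b^+,\Delta y\rangle=-\beta\langle J^\top b^+,g\rangle-\langle b^+,\Delta b\rangle+O(r^2/\rho)=O(\delta r+r^2/\rho).$$

By (3), the third term obeys the same bound. ■

The ascent term $\|b^k\|^2$ is the obstacle to convergence. The next lemma shows that it is small on average.

**Lemma 7** *For all $i\ge0$ and $m\ge1$,*

$$\rho(\mathcal L_{i+m}-\mathcal L_i)\le-\sum_{k=i}^{i+m-1}r_k^2+K\Big(\sqrt m+\frac m{\sqrt\rho}\Big).$$

**PROOF.** We have $\|b\|^2-\beta\|a\|^2=-r^2+2\|b\|^2$. Since $b$ and $\lambda$ are bounded,

$$\|b\|^2=\langle b,\lambda^+-\lambda\rangle+O(\delta)=\langle b^+,\lambda^+\rangle-\langle b,\lambda\rangle+O(\delta).$$

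The inner products telescope. Lemma 6(i) gives $\sum\delta_k^2=O(1+m/\rho)$ on the window, so $\sum\delta_k=O(\sqrt m+m/\sqrt\rho)$. Summing Lemma 6(ii) finishes the proof. ■

The error $m/\sqrt\rho$ does not vanish for a fixed penalty. Near a stationary point we therefore use a different function, in which $\mathcal L_k$ enters with a negative sign.

**Lemma 8** *Let the problem be regular, let $x^*$ be stationary, and put $U=F\circ\pi$. There is $\Gamma>0$ such that*

$$V_k=\rho\big(2U(x^k)+2\langle a^k,x^k-\pi(x^k)\rangle-\mathcal L_k\big)+\Gamma Q_k$$

*satisfies the following whenever $\|x^k-x^*\|$ and $r_k$ are below a threshold independent of $\rho$:*

$$V_{k+1}\le V_k-r_k^2/2, \tag{10}$$

$$|V_k-\rho\mathcal L_k|\le K,\qquad|V_k-\rho F(x^*)|\le K\rho\,r_k^{1+\theta}. \tag{11}$$

**PROOF.** Put $\bar x=\pi(x)$, $u=x-\bar x$ and $P=P_{\bar x}$. By (4),

$$U(x)+\langle a,u\rangle-\mathcal L=E(\mathcal C(\bar x);y,\lambda)+O(\|u\|^2). \tag{12}$$

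Also $\|y-\mathcal C(\bar x)\|=O(\|u\|+\|b\|/\rho)$. Combining (R3), (7), (12) and the lower bound in (3), we find

$$\sigma\|u\|\le F(x)-U(x)\le\|a\|\,\|u\|+O(\|u\|^2+\|b\|/\rho).$$

For a small enough threshold, the terms containing $u$ on the right are absorbed by the left side. Thus

$$\|u\|+\|y-\mathcal C(\bar x)\|=O(r/\rho). \tag{13}$$

We have $\nabla U(\bar x)=\mathbf{grad}_SF(\bar x)$ and $a=G(\bar x,\lambda)+O(\|u\|)$. So (R1) and (13) give

$$\nabla U(x)=Pa+O(r/\rho). \tag{14}$$

By (8) and (14), the tangential motion contributes

$$\rho\Delta U=-\beta\langle Pa,g\rangle+O(r^2/\rho).$$

For the normal motion, $\nabla\pi(\bar x)=P$ gives $\rho\Delta u=-\beta(I-P)g+O(r/\rho)$. In particular $\rho u^+=O(r)$. Since $\Delta a=O(\delta+r/\rho)$,

$$\rho\Delta\langle a,u\rangle=\langle a,\rho\Delta u\rangle+\langle\Delta a,\rho u^+\rangle=-\beta\langle(I-P)a,g\rangle+O(\delta r+r^2/\rho).$$

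The two contributions add up to $-\beta\|a\|^2+O(\delta r+r^2/\rho)$. Doubling this and using both parts of Lemma 6, we obtain

$$\Delta V\le-r^2+K\delta r-c\,\Gamma\delta^2+K(1+\Gamma)r^2/\rho .$$

Choose $\Gamma=K^2/c$, so that $K\delta r\le r^2/4+c\,\Gamma\delta^2$. Then (10) holds for large $\rho$.

By (R2) and (13), the quantity in (12) is $O((r/\rho)^{1+\theta})$. Hence

$$V-\rho\mathcal L=O(r^{1+\theta}),\qquad\rho(\mathcal L-U(x))=O(r^{1+\theta}).$$

Finally, (R4), (13) and (14) give $|U(x)-F(x^*)|=O(\|\mathbf{grad}_SF(\bar x)\|^2)=O(r^2)$. This proves (11). ■

We can now prove the main result.

**Theorem 9** *Let Assumption 1 hold and fix $\beta\in(0,B_C^{-2}]$. For almost every parameter $w$, and more generally for every regular problem, there are constants $\rho_0$ and $K$ with the following property. For every $\rho\ge\rho_0$ and every initial point, the iterates of Algorithm 1 satisfy:*

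*(i) For $0<\epsilon\le1/2$, the total number of iterates that are not $\epsilon$-stationary is at most*

$$K\rho\log(1/\epsilon)\quad\text{if }\theta=1,\qquad\qquad K\rho\,\epsilon^{\theta-1}\quad\text{if }\theta<1.$$

*(ii) The sequence $(x^k,y^k,\lambda^k)$ has finite length and converges to an exactly stationary triple.*

*(iii) If $\theta=1$, the convergence is R-linear with factor $1-1/(K\rho)$.*

**PROOF.** By Lemma 5 we may assume that the problem is regular. Take small balls with disjoint closures around the stationary points. The manifold is compact, and $\partial\mathcal B$ is bounded with closed graph. So there is $\eta>0$, independent of $\rho$, such that $Q_k\le\eta$ places $x^k$ in one of these balls and makes Lemma 8 applicable.

Call a maximal interval of indices on which $Q_k>\eta/2$ an *excursion* if it contains an index with $Q_k>\eta$. Call each maximal interval of the remaining indices a *visit*.

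*Step 1: there are boundedly many visits.* During a visit $Q_k\le\eta$. The iterates stay in one ball, because their steps are $O(1/\rho)$. A single step changes $\rho\mathcal L$ by $O(1)$. Together with (10) and (11), this shows that a visit increases $\rho\mathcal L$ by at most a constant $K_1$.

Enlarge $K_1$ if necessary. For large $\rho$, Lemma 7 shows that $m$ steps of an excursion change $\rho\mathcal L$ by at most $K_1-m\eta/4$. Since $\mathcal L_k$ is bounded, every excursion is finite.

Lemma 6(i) and (7) give $Q_{k+1}\le(1+2K/\rho)Q_k$. An excursion that does not start at $k=0$ raises $Q$ from at most $\eta/2$ to more than $\eta$. Its length therefore satisfies $m\ge\rho/K_2$ for some constant $K_2$. For large $\rho$, this excursion and the preceding visit together decrease $\rho\mathcal L$ by at least $m\eta/8$.

Since $\rho\mathcal L_k=O(\rho)$, the excursions have total length $O(\rho)$. Consequently there are $O(1)$ excursions and visits, and the last visit is infinite.

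*Step 2: counting within a visit.* Let $x^*$ be the stationary point of the visit, and put $v_k=V_k-\rho F(x^*)$. By (10), at most $1+4t/s^2$ indices of the visit satisfy both $|v_k|\le t$ and $r_k\ge s$.

Let $t_j=\rho(2^j\epsilon)^{1+\theta}$. Assign each index with $r_k>\epsilon$ to the least $j\ge0$ for which $|v_k|\le t_j$. Such an index has $r_k\ge2^j\epsilon/K_3$ for a constant $K_3$. This is clear for $j=0$, and it follows from (11) for $j\ge1$. Since $|v_k|=O(\rho)$, only values of $j$ with $2^j\epsilon=O(1)$ occur. The number of indices of the visit with $r_k>\epsilon$ is thus at most

$$\sum_{j\ge0:\ 2^j\epsilon=O(1)}\Big(1+4K_3^2\,\rho\,(2^j\epsilon)^{\theta-1}\Big).$$

This is $O(\rho\log(1/\epsilon))$ for $\theta=1$ and $O(\rho\epsilon^{\theta-1})$ for $\theta<1$. Together with Step 1, it proves (i).

*Step 3: convergence.* The count is integrable at $\epsilon=0$, and $r_k$ is bounded. Hence

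$$\sum_kr_k=\int_0^\infty\#\{k:r_k>\epsilon\}\,d\epsilon=O(\rho). \tag{15}$$

The increments of $x^k$, $y^k$ and $\lambda^k$ are $O(r_k)$, so the sequence has finite length. Its limit is stationary because $\partial\mathcal B$ has closed graph. This proves (ii).

In the last visit, $v_k$ decreases to $0$. If $\theta=1$, then (10) and (11) give $v_{k+1}\le(1-1/(2K\rho))v_k$ and $r_k^2\le2v_k$. This proves (iii), after enlarging $K$. ■

**Remark 10** Convergence can be obtained without knowing $\rho_0$. Double $\rho$, keeping $\beta$ fixed, whenever the sum of the $r_k$ since the last change exceeds $\rho^2$. Omit the first two iterates after each change from this sum. By (15), only finitely many doublings occur. After the last one $\sum r_k<\infty$, which gives conclusion (ii).

## 4 Applications and examples

### 4.1 Sparse principal component analysis

For a symmetric matrix $\Sigma$, a positive diagonal matrix $D$ and weights $\mu_{ij}>0$, consider

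$$\min\ -\tfrac12\mathrm{Tr}(X^\top\Sigma XD)+\sum_{i,j}\mu_{ij}|X_{ij}|\quad\text{s.t. }X\in\mathrm{St}(n,p). \tag{16}$$

The model tested in [1] has $\Sigma=H^\top H$, $D=I$ and equal weights. Theorem 9 applies to it, with probability one, after adding an arbitrarily small random linear term with a density. The next result needs no linear term.

**Corollary 11** *The conclusions of Theorem 9 hold for (16), with $\theta=1$, in each of the following cases:*

*(i) for every $\Sigma$ and $D$, and almost all weights $\mu$;*

*(ii) for all weights, every $D$ with distinct diagonal entries, and almost every $\Sigma$. In particular, they hold with probability one when $\Sigma=H^\top H$ and $H$ is a standard Gaussian matrix with at least $n$ rows.*

**PROOF.** (i) Regard $X$ as a vector $x$. Partition the manifold into finitely many semialgebraic $C^3$ submanifolds on which the sign vector is constant. Fix one of them, $S$, with sign vector $s$, support $I$ and zero set $Z$. Then $S$ lies in the coordinate subspace $\mathbb R^I$.

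Near a point of $S$, every subgradient has $\lambda_i=\mu_is_i$ for $i\in I$. So the left sides of (R1) and (R2) vanish. On $S$, the weights $\mu_I$ act as a linear perturbation. As in Lemma 5, for almost every $\mu_I$ the function $F|_S$ has finitely many critical points, all nondegenerate.

Put $W_x=\mathcal T_x\mathbb M\cap\mathbb R^I$, which contains $\mathcal T_xS$. If $x$ is stationary, then $\nabla\mathcal A(x)+(\mu_is_i)_i$ is orthogonal to $W_x$. For a given $x$, this confines $\mu_I$ to an affine space of dimension $|I|-\dim W_x$. Points with $\dim W_x>\dim S$ can therefore be stationary only for $\mu_I$ in a set of dimension less than $|I|$.

Fix $\mu_I$ outside these two null sets. The remaining candidates $x$ are finite in number, do not depend on $\mu_Z$, and satisfy $W_x=\mathcal T_xS$. For each of them, $\mathbf{Proj}_x$ maps $\mathbb R^Z$ onto $\mathcal T_x\mathbb M\cap W_x^\perp=N_x$.

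The set of $\mu_Z$ for which $x$ is stationary is convex, so its boundary is null. In its interior there is a multiplier with $|\lambda_i|<\mu_i$ for all $i\in Z$. Then $\partial F(x)$ contains a ball of $N_x$ around $0$, and Lemma 4 gives (R3). By Fubini's theorem, the problem is regular for almost every $\mu$.

(ii) Take $w=\Sigma$ and $\Phi(X)=-\frac12XDX^\top$. Suppose that a tangent vector $\xi$ satisfies $\xi DX^\top+XD\xi^\top=0$. Multiplying by $I-XX^\top$ on the left and by $X$ on the right shows that $\xi=XR$, where $R$ is skew-symmetric. Then $RD=DR$, so $R=0$. Thus the derivative of $\Phi$ is injective, and Theorem 9 applies. The Gaussian case follows because $H^\top H$ has a density. ■

### 4.2 Hard constraints

Add to (1) a constraint $\mathcal C(x)\in\mathcal K$, where $\mathcal K$ is closed, convex and semialgebraic. Restrict Step 3 to $y\in\mathcal K$, and add the normal cone $N_{\mathcal K}$ to $\partial\mathcal B$ in Definition 1.

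Let $\theta$ be a common order of semismoothness of $\mathcal B$ and $\mathrm{dist}(\cdot,\mathcal K)$. The distance is strongly semismooth for polyhedra, second-order cones and semidefinite cones.

**Corollary 12** *Assume Robinson's condition: $J(x)^\top\nu\ne0$ for every feasible $x$ and every nonzero $\nu\in N_{\mathcal K}(\mathcal C(x))$. Then, for almost every $w$, the conclusions of Theorem 9 hold for all initial points with $y^0=\mathcal C(x^0)\in\mathcal K$ and $\lambda^0\in\partial\mathcal B(y^0)$.*

**PROOF.** For almost every $w$, Theorem 9 applies to $\mathcal B+\tau\,\mathrm{dist}(\cdot,\mathcal K)$ for every positive integer $\tau$. Run Algorithm 1 on this function. It suffices to show that all $y^k$ lie in $\mathcal K$ when first $\tau$ and then $\rho$ are large, since the run then coincides with the constrained one.

The initialization makes Lemmas 6 and 7 valid from the first iterate. Below, $K_0$ denotes constants independent of $\tau$, and $r_0\le K_0$.

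Suppose that $y^0,\dots,y^k\in\mathcal K$. Then $\mathcal L_j=F(x^j)+O(1/\rho)$ for $j\le k$, where $F$ is the objective without the distance term. By (5), $\rho|F(x^{j+1})-F(x^j)|\le K_0r_j$. If $k\ge m$, Lemma 7 on the last $m$ steps gives

$$\sum r_j^2\le K_0\sum r_j+K(\sqrt m+m/\sqrt\rho).$$

For $m$ and then $\rho$ large, one of these steps has $r_j^2\le K_0^2+1$. If $k<m$, we use $j=0$ instead. In both cases, Lemma 6(i) and (7) give $r_{k+1}^2\le4(K_0^2+1)$ for large $\rho$.

If $y^{k+1}\notin\mathcal K$, then $\lambda^{k+1}$ is a subgradient of $\mathcal B$ plus $\tau\nu$. Here $\nu$ is a unit normal to $\mathcal K$ at a point within $O(1/\rho)$ of $\mathcal C(x^{k+1})$. Robinson's condition and compactness give $\|a^{k+1}\|\ge\tau/K_0-K_0$. For large $\tau$, this contradicts the bound on $r_{k+1}$. ■

### 4.3 Sharpness

*The exponent in Theorem 9 cannot be improved.* Let $\theta<1$ and $\mathcal C=0$. Let $\mathcal B(y)=|y|^{1+\theta}$ on $[-1,1]$, continued by its tangent lines. For small $\lambda^0>0$, Steps 3 and 4 read

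$$\lambda^{k+1}=\lambda^k-\rho y^{k+1},\qquad\lambda^{k+1}=(1+\theta)(y^{k+1})^\theta .$$

For fixed $\rho$, the feasibility residual $y^k$ has exact order $k^{-1/(1-\theta)}$. So the number of iterates that are not $\epsilon$-stationary has order at least $\epsilon^{\theta-1}$, for every $w$. Graph subtransversality [11] would require $\lambda=O(|y|)$, so it fails here for every $w$.

*The exceptional set cannot be removed.* Like [11], we use a rotating orbit. Let $\mathbb M$ be a compact semialgebraic $C^2$ surface containing a flat disc around $z=0$ in the complex plane, with addition as the retraction near $0$. Take

$$\mathcal A=-|z|^2/2,\qquad\mathcal C=z^2,\qquad\mathcal B=|\cdot|,\qquad d^k=g^k .$$

We seek an orbit $z^k=\zeta e^{ikt}$, $\lambda^k=e^{2ikt}$, with $\zeta^2=|\zeta|^2e^{i\phi}$. Step 2 holds if

$$e^{-i\phi}=\frac{1+\alpha-e^{it}}{2\alpha(2-e^{-2it})}.$$

For $t=\alpha s$, the right side tends to $(1-is)/2$ as $\alpha\to0$, uniformly for $s\in[1,2]$. By the intermediate value theorem, there is a solution with $t=(\sqrt3+o(1))\alpha$ and $\phi=\pi/3+o(1)$.

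Steps 3 and 4 project $\lambda^k+\rho(z^{k+1})^2$ onto the unit disc. Choose $\rho|\zeta|^2=\sin2t/\sin\phi$, so that $|\zeta|=O(1/\rho)$. The projected point is then $(\cos2t+\sin2t\cot\phi)\lambda^{k+1}$. Its real factor exceeds $1$, so the projection is $\lambda^{k+1}$.

Thus for every large $\rho$ there is a run with the constant residual $|\mathcal C(z^k)-y^k|=2\sin t/\rho>0$.

## 5 Conclusion

For semialgebraic problems, the fixed-penalty Riemannian ADMM converges globally for almost every objective, with no smoothness or transversality assumption on the nonsmooth term. The rate is governed by the order of semismoothness of that term, and it is linear for the standard regularizers. The proof needs Lipschitz control of subgradients only along a stratum, where it is automatic.

Three questions are not settled here. The constants $\rho_0$ and $K$ depend on the instance and are not explicit. The limit is stationary but need not be a local minimizer. Finally, for (16) with $D=I$, equal weights and $p\ge2$, random data do not perturb the rotations $X\mapsto XR$ with $R$ orthogonal. We do not know whether random data alone suffice in that case.
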